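\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\title{The bidiagonal decomposition of Said--Ball--Vandermonde matrices without determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marco and Mart\'{\i}nez obtained explicit bidiagonal decompositions of the Said--Ball--Vandermonde matrix with nodes $0<t_1<\cdots<t_{n+1}<1$ and of its inverse. A short and self-contained proof of their result is given. One elementary identity shows that the columns remain completely factored polynomials throughout Neville elimination, and the values of these polynomials give all the pivots and multipliers. The proof uses no determinants, no change of basis and no total positivity, and it treats odd and even degrees together.
\end{abstract}

\section{Introduction}

A matrix is \emph{totally nonnegative} if it has no negative minor, and \emph{strictly totally positive} if every minor is positive. A nonsingular totally nonnegative matrix $A$ is a product of nonnegative bidiagonal matrices \cite{GP96}, whose parameters are collected in an array $\mathcal{BD}(A)$. Once this array is known accurately, the algorithms of Koev \cite{K05,K07} give the eigenvalues and singular values of $A$ to high relative accuracy. For this reason one looks for product formulae for $\mathcal{BD}(A)$.

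The Said--Ball basis was defined in \cite{Said} for odd degree and in \cite{HWJ} for even degree, and its total positivity was proved in \cite{GS,DP}. For its square collocation matrices at increasing nodes in $(0,1)$, Marco and Mart\'{\i}nez found $\mathcal{BD}(A)$ in \cite[Theorems 3.2 and 3.3]{MM10}, following their work on the Bernstein basis \cite{MM07}. Their proof first computes $\det A$ by passing through the Bernstein and power bases. It then evaluates five families of minors for odd degree, the even degree being declared analogous. Finally it applies the theory of Gasca and Pe\~na \cite{GP92,GP94,GP96}, in which pivots are quotients of minors.

Later, the rectangular case and an error analysis were given in \cite{MM16}. (We have not consulted the full text of that paper, and our comparisons refer to the arXiv version of \cite{MM10}.) The singularity-free decompositions of \cite{DKM} take the known formulae as their input. The general methods of \cite{DMR,DM} work with minors, which they expand in Schur polynomials. For Bernstein--Vandermonde systems, Ainsworth and S\'anchez \cite{AS} avoid minors by using a different algorithm.

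In this work we prove the two theorems of \cite{MM10} from the identity
$$
t^{\alpha}(1-y)^{\beta}-y^{\alpha}(1-t)^{\beta}=t-y,
\qquad (\alpha,\beta)\in\{(1,0),(1,1),(0,1)\}. \eqno(1.1)
$$
By (1.1), a step of column elimination changes a column only by inserting a linear factor and adjusting a power of $t$ and a constant. The row elimination requires no further calculation, because its pivots are values of the same polynomials. The determinant formula and strict total positivity, with which the argument of \cite{MM10} begins, become corollaries.

Several of the ideas involved are classical. The recurrence (3.4) below is the one satisfied by interpolation errors in the Neville--Aitken scheme of M\"uhlbach \cite{Mu} and in the E-algorithm \cite{Br}; see \cite{GM} for the link between these schemes and elimination. For the power basis, our column elimination is the passage between the monomial and Newton bases in the Bj\"orck--Pereyra algorithm \cite{BP,Ma}. A related direct factorization of Cauchy matrices is in \cite{BKO}. Our contribution is the closed solution (3.3) of that recurrence for the Said--Ball basis, and its use for both halves of the decomposition.

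Section 2 fixes the notation for Neville elimination. Section 3 contains the proof. In Section 4 the formulae are written in the form used by the algorithm of \cite{MM10}, and Section 5 works out the cubic case.

\section{Basic facts on Neville elimination}

All matrices have order $n+1$, with $n\ge1$. Given numbers $x=(x_{i,j})_{1\le j<i\le n+1}$ and $1\le k\le n$, we define two lower bidiagonal matrices $F_k(x)$ and $\overline F_k(x)$ with unit diagonal. Their $(i,i-1)$ entries are zero for $i\le k$, and
$$
F_k(x)_{i,i-1}=-x_{i,k},\qquad \overline F_k(x)_{i,i-1}=x_{i,i-k}\qquad (i>k).
$$

\emph{Neville elimination} starts from $A_1=A$. Suppose that the first $j-1$ columns of $A_j$ vanish below the diagonal. The entries $p_{i,j}=(A_j)_{i,j}$, $i\ge j$, are called \emph{pivots}. If they are nonzero and $j\le n$, we form the \emph{multipliers} $m_{i,j}=p_{i,j}/p_{i-1,j}$, $i>j$, and put $A_{j+1}=F_j(m)A_j$. This step subtracts $m_{i,j}$ times row $i-1$ from row $i$, for all $i>j$ at once. It clears column $j$ below the diagonal and preserves the earlier zeros. Hence $A_{n+1}$ is upper triangular, with diagonal entries $p_{j,j}$.

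The following standard regrouping (see \cite{GP96}) is needed only to pass from $A^{-1}$ to $A$.

\medskip\noindent
{\bf Lemma 2.1.} {\it For every $x$, $\;\big(F_n(x)\cdots F_1(x)\big)^{-1}=\overline F_n(x)\cdots\overline F_1(x)$.}

\medskip\noindent
{\bf Proof.} Let $E_{i,j}$ be the identity matrix with $x_{i,j}$ added in position $(i,i-1)$. Then
$$
F_j(x)^{-1}=E_{n+1,j}E_{n,j}\cdots E_{j+1,j},\qquad
\overline F_k(x)=E_{k+1,1}E_{k+2,2}\cdots E_{n+1,n+1-k}. \eqno(2.1)
$$
So each side of the claimed identity is a product of all the $E_{i,j}$. Two factors $E_{i,j}$ and $E_{i',j'}$, with $j\le j'$, occur in opposite orders on the two sides only if $j<j'$ and $i-j<i'-j'$. In that case $i'\ge i+2$, and they commute. $\Box$

\section{Bidiagonal decomposition}

Let $h=\lfloor n/2\rfloor+1$. The \emph{Said--Ball basis} of degree $n$ consists of the polynomials
$$
u_j(t)=c_j\,t^{a_j}(1-t)^{b_j},\qquad j=1,\ldots,n+1, \eqno(3.1)
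$$
where
$$
a_j=\min(j-1,h),\quad b_j=\min(n+1-j,h),\quad
c_j=\binom{h-1+d_j}{d_j},\quad d_j=\min(a_j,b_j).
$$
For either parity of $n$, $u_j$ is the polynomial $s^n_{j-1}$ of \cite{MM10}. The \emph{Said--Ball--Vandermonde matrix} with nodes $t_1,\ldots,t_{n+1}$ is $A=(u_j(t_i))_{1\le i,j\le n+1}$.

For $j\ge2$ put $\alpha_j=a_j-a_{j-1}$ and $\beta_j=b_{j-1}-b_j$, and let $\beta_1=0$. These numbers are $0$ or $1$. Moreover, $\alpha_l=0$ exactly when $l\ge h+2$, and $\beta_j=0$ exactly when $j\le n+1-h$. Since $n+1-h\le h$,
$$
(\alpha_l,\beta_j)\in\{(1,0),(1,1),(0,1)\}\qquad (2\le l\le j\le n+1). \eqno(3.2)
$$

For a set $X\subset(0,1)$ with $|X|<j$ we define
$$
R_j^X(t)=c_j\,t^{a_{j-|X|}}(1-t)^{b_j}\prod_{x\in X}\frac{t-x}{(1-x)^{\beta_j}}. \eqno(3.3)
$$
Thus $R_j^{\emptyset}=u_j$, and the zeros of $R_j^X$ in $(0,1)$ are exactly the points of $X$.

\medskip\noindent
{\bf Proposition 3.1.} {\it If $|X|<j-1$ and $y\in(0,1)\setminus X$, then
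$$
R_j^{X\cup\{y\}}=R_j^X-\frac{R_j^X(y)}{R_{j-1}^X(y)}\,R_{j-1}^X . \eqno(3.4)
$$
Consequently, whenever $|X|<j$, the difference $R_j^X-u_j$ is a linear combination of $u_1,\ldots,u_{j-1}$.}

\medskip\noindent
{\bf Proof.} Let $\alpha=\alpha_{j-|X|}$ and $\beta=\beta_j$. By (3.3), $R_j^X/R_{j-1}^X$ is a nonzero constant times $t^\alpha(1-t)^{-\beta}$. Hence, by (3.2) and (1.1), the right-hand side of (3.4) at $t\in(0,1)$ is
$$
R_j^X(t)\left(1-\frac{y^\alpha(1-t)^\beta}{t^\alpha(1-y)^\beta}\right)
=R_j^X(t)\,\frac{t-y}{t^\alpha(1-y)^\beta}=R_j^{X\cup\{y\}}(t).
$$
The second assertion follows from (3.4) by induction on $|X|$. $\Box$

\medskip\noindent
{\bf Theorem 3.2.} {\it Let $A$ be the Said--Ball--Vandermonde matrix with nodes $0<t_1<\cdots<t_{n+1}<1$. Define the positive numbers
\begin{align}
p_{i,j}&=c_j(1-t_i)^{b_j}\prod_{k=1}^{j-1}\frac{t_i-t_{i-k}}{(1-t_{i-k})^{\beta_j}} &&(j\le i), \tag{3.5}\\
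m_{i,j}&=p_{i,j}/p_{i-1,j} &&(j<i), \tag{3.6}\\
\widetilde m_{i,j}&=\frac{c_i}{c_{i-1}}\,\frac{t_j^{\alpha_{i-j+1}}}{(1-t_j)^{\beta_i}}\prod_{k=1}^{j-1}(1-t_k)^{\beta_{i-1}-\beta_i} &&(j<i), \tag{3.7}
\end{align}
and put $F_j=F_j(m)$, $G_j=F_j(\widetilde m)^T$ and $D=\operatorname{diag}(p_{1,1},\ldots,p_{n+1,n+1})$. Then $A$ is nonsingular and
$$
A^{-1}=G_1G_2\cdots G_n\,D^{-1}F_nF_{n-1}\cdots F_1. \eqno(3.8)
$$
The Neville eliminations of $A$ and $A^T$ need no row exchanges. The first has pivots $p_{i,j}$ and multipliers $m_{i,j}$, and the second has multipliers $\widetilde m_{i,j}$.}

\medskip\noindent
{\bf Proof.} Write $F=F_n\cdots F_1$ and $G=G_1\cdots G_n$.

\smallskip
\emph{Columns.} Let $T_j=\{t_1,\ldots,t_{j-1}\}$. We claim that, for $i\ge j$, column $i$ of $AG_1\cdots G_{j-1}$ lists the values of $R_i^{T_j}$ at the nodes. This is clear for $j=1$; assume it for some $j\le n$. By (3.3) and (3.7),
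$$
\widetilde m_{i,j}=R_i^{T_j}(t_j)\big/R_{i-1}^{T_j}(t_j)\qquad(i>j).
$$
Multiplication by $G_j$ subtracts $\widetilde m_{i,j}$ times column $i-1$ from column $i$, for all $i>j$. By (3.4), this turns $R_i^{T_j}$ into $R_i^{T_{j+1}}$, and the claim follows. These steps are the Neville elimination of $A^T$, whose pivots are the nonzero numbers $R_i^{T_j}(t_j)$. At the end, column $j$ lists the values of $R_j^{T_j}$, which vanishes at $t_1,\ldots,t_{j-1}$. So $AG$ is lower triangular.

\smallskip
\emph{Rows.} Suppose that the first $j-1$ steps of the Neville elimination of $A$ have given $A_j=F_{j-1}\cdots F_1A$, and let $i\ge j$. Since the $j-1$ factors $F_k$ are lower bidiagonal with unit diagonal, row $i$ of $A_j$ is $(\lambda(u_1),\ldots,\lambda(u_{n+1}))$ for a linear functional of the form
$$
\lambda(f)=f(t_i)+\sum_{x\in X}\gamma_xf(x),\qquad X=\{t_{i-j+1},\ldots,t_{i-1}\}.
$$
The zeros already created say that $\lambda(u_1)=\cdots=\lambda(u_{j-1})=0$. Hence $\lambda(u_j)=\lambda(R_j^X)$ by Proposition 3.1. As $R_j^X$ vanishes on $X$ and $a_1=0$, we get
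$$
(A_j)_{i,j}=\lambda(R_j^X)=R_j^X(t_i)=p_{i,j}>0.
$$
So the next step, if $j\le n$, is multiplication by $F_j$. By induction, $FA$ is upper triangular with diagonal entries $p_{j,j}$.

\smallskip
Finally, the matrix $(FA)G=F(AG)$ is both upper and lower triangular, and it has the same diagonal as $FA$. Therefore $FAG=D$, which gives (3.8). $\Box$

\medskip\noindent
{\bf Theorem 3.3.} {\it With the hypotheses and notation of Theorem 3.2, let $\overline F_k=\overline F_k(m)$ and $\overline G_k=\overline F_k(\widetilde m)^T$. Then}
$$
A=\overline F_n\cdots\overline F_1\,D\,\overline G_1\cdots\overline G_n. \eqno(3.9)
$$

\noindent
{\bf Proof.} We have $A=F^{-1}DG^{-1}$. Apply Lemma 2.1 to $F$ and to $G^T$. $\Box$

\medskip
This completes the proof of the two theorems. The accompanying statements of \cite{MM10} are now easy to recover.

\medskip\noindent
{\bf Corollary 3.4.} {\it Under the hypotheses of Theorem 3.2:
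\begin{enumerate}
\item[(a)] the factorizations (3.8) and (3.9) are unique among those whose factors have the same form;
\item[(b)] $\det A=c_1\cdots c_{n+1}\prod_{k<j}(t_j-t_k)$;
\item[(c)] $A$ is strictly totally positive.
\end{enumerate}}

\noindent
{\bf Proof.} (a) Consider a second factorization (3.8), marked with primes, and suppose that $F'_k=F_k$ for $k<j$. The matrix $F'_n\cdots F'_jA_j$ is upper triangular. The inverses of $F'_{j+1},\ldots,F'_n$ fix every vector supported on the first $j$ positions, so column $j$ of $F'_jA_j$ vanishes below the diagonal. Thus $p_{i,j}=m'_{i,j}p_{i-1,j}$ for $i>j$, that is, $F'_j=F_j$. The same argument for $A^T$ gives $G'_j=G_j$, and then $D'=D$. Lemma 2.1 carries uniqueness over to (3.9).

(b) In the product $\det A=\prod_jp_{j,j}$, the exponent of $1-t_k$ is $b_k-\sum_{j>k}\beta_j=b_{n+1}=0$.

(c) We use the standard path argument (see \cite{FZ}). Write $F^{-1}=F_1^{-1}\cdots F_n^{-1}$ as a product of the $E_{i,j}$, by (2.1). Left multiplication by $E_{i,j}$ changes a minor only if its row set contains $i$ but not $i-1$. In that case it adds $m_{i,j}$ times the minor with row $i$ replaced by row $i-1$. So every minor of $F^{-1}$ is a sum of nonnegative terms.

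Any set of $r$ rows can be brought to $\{1,\ldots,r\}$ by such replacements, reading the factors from left to right: those of $F_1^{-1}$ lower its smallest element to $1$, those of $F_2^{-1}$ lower the next one to $2$, and so on. Hence all $r\times r$ minors in the first $r$ columns of $F^{-1}$ are positive. The same facts hold for $(G^T)^{-1}$. The Cauchy--Binet formula for $A=F^{-1}DG^{-1}$ now writes each $r\times r$ minor of $A$ as a sum of nonnegative terms, and the term indexed by $\{1,\ldots,r\}$ is positive. $\Box$

\medskip
The proofs of Theorems 3.2 and 3.3 use only (3.2), $a_1=0$ and $c_j>0$. For increasing nodes in $(0,1)$ they therefore apply to any system (3.1) with $c_j>0$, $a_j=\min(j-1,\mu)$ and $b_j=\min(n+1-j,\nu)$, where $\mu,\nu\ge0$ are integers with $\mu+\nu\ge n$. This includes the power basis ($\mu=n$, $\nu=0$) and the Bernstein basis ($\mu=\nu=n$).

\section{The formulae used by the algorithm}

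The array $\mathcal{BD}(A)$ has the $m_{i,j}$ below its diagonal, the $p_{i,i}$ on it, and $\widetilde m_{i,j}$ in position $(j,i)$. We check that (3.5)--(3.7) are the entries given in \cite{MM10}.

Let $g=n+2-h=\lceil n/2\rceil+1$. For $j<g$ we have $\beta_j=0$, $b_j=h$ and $c_j=\binom{h+j-2}{j-1}$. For $j\ge g$ we have $\beta_j=1$, $b_j=n+1-j$ and $c_j=\binom{h+n-j}{n+1-j}$. The ratio $\kappa=c_g/c_{g-1}$ is $1$ for odd $n$ and $2$ for even $n$. Also, $\alpha_{i-j+1}=1$ exactly when $j\ge i-h$. Substitution gives
$$
m_{i,j}=\prod_{k=1}^{j-1}\frac{t_i-t_{i-k}}{t_{i-1}-t_{i-k-1}}\times
\begin{cases}
\dfrac{(1-t_i)^h}{(1-t_{i-1})^h}, & j<g,\\[3mm]
\dfrac{(1-t_i)^{n+1-j}(1-t_{i-j})}{(1-t_{i-1})^{n+2-j}}, & j\ge g,
\end{cases} \eqno(4.1)
$$
$$
\widetilde m_{i,j}=
\begin{cases}
\dfrac{h+i-2}{i-1}\,t_j, & i<g,\\[3mm]
\dfrac{\kappa\,t_j}{\prod_{k=1}^{j}(1-t_k)}, & i=g,\\[3mm]
\dfrac{n+2-i}{h+n+1-i}\,\dfrac{1}{1-t_j}, & i>g,\ j<i-h,\\[3mm]
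\dfrac{n+2-i}{h+n+1-i}\,\dfrac{t_j}{1-t_j}, & i>g,\ j\ge i-h,
\end{cases} \eqno(4.2)
$$
$$
p_{i,i}=
\begin{cases}
\displaystyle\binom{h+i-2}{i-1}(1-t_i)^h\prod_{k<i}(t_i-t_k), & i<g,\\[4mm]
\displaystyle\binom{h+n-i}{n+1-i}(1-t_i)^{n+1-i}\prod_{k<i}\frac{t_i-t_k}{1-t_k}, & i\ge g.
\end{cases} \eqno(4.3)
$$
For odd $n$, where $h=(n+1)/2$ and $g=(n+3)/2$, these are formulae (3.7)--(3.9) in the proof of \cite[Theorem 3.2]{MM10}. For even $n$, where $h=g=(n+2)/2$, they are formulae (3.10)--(3.12) there.

The computational conclusions of \cite{MM10} can be read from (4.1)--(4.3). If the powers of the numbers $1-t_i$ are tabulated and the products are accumulated one factor at a time, $\mathcal{BD}(A)$ costs $O(n^2)$ operations. Apart from integer arithmetic, the only subtractions are $t_i-t_k$ and $1-t_i$, which act on input data. This is the condition for the absence of inaccurate cancellation in \cite{DDHK}.

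\section{An example}

Let $n=3$, and write $w_k=(t-t_k)/(1-t_k)$. The table shows the polynomials $R_i^{T_j}$. Its first row is the cubic Ball basis, and each further row comes from the preceding one by (3.4).
$$
\begin{array}{c|cccc}
 & i=1 & i=2 & i=3 & i=4\\ \hline
j=1 & (1-t)^2 & 2t(1-t)^2 & 2t^2(1-t) & t^2\\
j=2 & & 2(1-t)^2(t-t_1) & 2t(1-t)w_1 & t^2w_1\\
j=3 & & & 2(1-t)w_1w_2 & t\,w_1w_2\\
j=4 & & & & w_1w_2w_3
\end{array}
$$
The quotients of neighbouring entries of row $j$, at $t=t_j$, are the $\widetilde m_{i,j}$. The diagonal entry of row $j$ at $t=t_j$ is $p_{j,j}$, and shifting all the nodes in it by $i-j$ places gives $p_{i,j}$. For the nodes $t_i=i/5$ we obtain
$$
A=\frac1{125}\begin{pmatrix}80&32&8&5\\45&36&24&20\\20&24&36&45\\5&8&32&80\end{pmatrix},\qquad
\mathcal{BD}(A)=\begin{pmatrix}16/25&2/5&1/4&5/8\\9/16&18/125&5/6&1/3\\4/9&4/9&2/15&3/4\\1/4&1/4&1&1/4\end{pmatrix}.
$$

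\end{document}
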